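\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\bLa}{\mathbf{\Lambda}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bXi}{\mathbf{\Xi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp error bounds for randomized tensor train approximation with the power scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the randomized algorithms of Che, Wei and Yan for approximating a tensor of order $N$ by a tensor train (TT) of prescribed rank. Their error bounds grow with the mode sizes and leave open the case of a general number of power iterations. Let $L$ be the largest sketch size, and let $m$ be the number of multiplications by an unfolding or its transpose in one sketch. Firstly, for Gaussian sketches, we prove that the expected squared error is at most $1+(250L)^{1/m}(N-1)^{1-1/m}$ times the best squared error at the same TT-rank. This factor involves neither mode sizes nor spectral gaps. It is independent of $N$ for $m=1$ and sublinear in $N$ for every $m$, whereas the factor of TT-SVD is linear. Secondly, we prove a lower bound that matches it up to an absolute constant as $N\to\infty$. Hence power iterations make the worst case worse for tensors of high order. Thirdly, for Khatri-Rao sketches, we show that the worst-case factor is $(2e^{\gamma})^{N/m+o(N)}$, where $\gamma$ is Euler's constant.
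\end{abstract}

\section{Introduction}

The tensor train (TT) format \cite{Ose} stores a tensor $\mathcal A\in\R^{I_1\times\dots\times I_N}$ as a chain of $N$ small cores. In the fixed TT-rank problem, the ranks $\{\mu_1,\dots,\mu_{N-1}\}$ are given, and an approximation $\mathcal B$ is compared with the best error $\epsilon_*$ attainable at these ranks. TT-SVD computes $N-1$ singular value decompositions and guarantees $\|\mathcal A-\mathcal B\|_F^2\le(N-1)\epsilon_*^2$.

Randomized range finders \cite{HMT} make each step cheaper. Huber {\it et al.} \cite{HSW} analyzed a randomized TT-SVD whose output ranks exceed the target ranks by an oversampling parameter $R$. Che, Wei and Yan \cite{CWY} proposed two algorithms that return the target ranks. Both apply $q$ power iterations to a random matrix with $\mu_n+R$ columns and keep $\mu_n$ leading left singular vectors of the result. For the first algorithm with Gaussian matrices and $q=0$, their main result \cite[Theorem 4.4]{CWY} states that, with high probability,
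\begin{equation}\label{eq:old}
\|\mathcal A-\mathcal B\|_F\le2\sum_{n=1}^{N-1}\left(1+C_n\sqrt{\frac{I_{n+1}\cdots I_N}{\mu_n+R}}\right)\Delta_n .
\end{equation}
Here $\Delta_n\le\epsilon_*$ is the best rank-$\mu_n$ error of the $n$-th unfolding and the $C_n$ are constants. Their Theorems 4.7 and 4.9 treat Khatri-Rao sketches with $q=0$ and the second algorithm with $q=1$, and they pose the case of general $q$ as an open problem. Bounds for other iterative TT algorithms were given by Yu {\it et al.} \cite{YFC,YPJ}, and Khatri-Rao range finders without power iterations were analyzed in \cite{CEMT,SVB}. {\bf The first objective} of this paper is to bound the errors of the algorithms in \cite{CWY} for every $q$, with no dependence on mode sizes or spectral gaps.

The published analyses of randomized TT algorithms that we know add up $N-1$ separate error bounds. Their factors in front of $\epsilon_*^2$ are therefore at least $N-1$; see \cite[Theorem 3.13]{CDF} for a recent example. On the deterministic side, Cedillo Vayson de Pradenne and Cotler \cite[Section 2.3]{CC} recently removed the dependence on $N$ by changing the algorithm. Their sweep computes an SVD at each step and shrinks the retained singular values. At a common rank $\mu$ it has the factor $\mu+1$. The algorithms in \cite{CWY} neither compute these SVDs nor shrink anything, so this result does not apply to them. {\bf The second objective} is to find how their errors really depend on $N$.

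Let $m=2q+1$ for the first algorithm and $m=2q$ for the second, and let $L=\max_n\mu_n+R$ with $R\ge3$. Our contributions are the following.
\begin{enumerate}
\item For both algorithms with Gaussian matrices, every $q$ and every tensor, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:new}
\E\|\mathcal A-\mathcal B\|_F^2\le\left(1+(250L)^{1/m}(N-1)^{1-1/m}\right)\epsilon_*^2 .
\end{equation}
In the setting of \eqref{eq:old}, the factor is $1+250L$, whatever the order and the mode sizes are.
\item For every common rank $\mu\ge2$ and all $R$ and $m$, the factor in \eqref{eq:new} is attained up to an absolute constant as $N\to\infty$ (Theorem \ref{thm:lower}). For $m=1,2,3,\dots$, the worst case thus grows like $1,N^{1/2},N^{2/3},\dots$, while that of TT-SVD grows like $N$.
\item We give high-probability bounds in terms of the $\Delta_n$, for Gaussian and Khatri-Rao sketches and every $q$ (Theorem \ref{thm:local}). The Khatri-Rao factor grows like $(2e^\gamma)^{N/m}$, and the base $2e^\gamma\approx3.56$ is optimal (Theorem \ref{thm:krlower}).
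\end{enumerate}

The proof of \eqref{eq:new} charges the losses of all steps to one decreasing quantity. Telescoping arguments of this type underlie Frequent Directions \cite{GLPW} and \cite{CC}, where shrinkage enforces the decrease. We show that the random fluctuation of the computed singular vectors already produces a sufficient decrease. This requires a pair of inequalities for Gaussian principal component analysis that hold for every spectrum (Lemmas \ref{lem:stein} and \ref{lem:fkg}). For upper bounds on the reconstruction error in that setting, see also \cite{RW}.

\subsection{Notations and organizations}

Vectors, matrices and tensors are written as $\mb x$, $\mb A$ and $\mathcal A$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\mb A)$ for the $j$-th largest singular value and $\mb A^\dagger$ for the pseudoinverse. For an orthogonal projector $\mb P$, we set $\mb P^\perp=\mb I-\mb P$. The symbols $\otimes$ and $\odot$ denote the Kronecker and Khatri-Rao products. All statements refer to exact arithmetic.

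Section \ref{sec:pre} collects the known facts that we use, and Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:theory} contains the upper and lower bounds and compares them with earlier ones. Section \ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

\subsection{TT decomposition}

The unfolding $\mb A_{([n])}$ of $\mathcal A$ has its rows indexed by the first $n$ modes and its columns by the others. The TT-rank of $\mathcal A$ is the list of the ranks of $\mb A_{([1])},\dots,\mb A_{([N-1])}$. For given $\{\mu_1,\dots,\mu_{N-1}\}$, we define
\[
\epsilon_*=\min\{\|\mathcal A-\mathcal X\|_F:{\rm rank}(\mb X_{([n])})\le\mu_n\text{ for all }n\},\qquad
\Delta_n^2=\sum_{j>\mu_n}\sigma_j(\mb A_{([n])})^2 .
\]
Then $\max_n\Delta_n^2\le\epsilon_*^2\le\sum_n\Delta_n^2$; see \cite{Ose}. Let $\mathcal W_n$ be the row space of $\mb X_{([n])}$. Each row of $\mb X_{([n])}$ consists of $I_{n+1}$ rows of $\mb X_{([n+1])}$, so
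\begin{equation}\label{eq:nest}
\mathcal W_n\subseteq\R^{I_{n+1}}\otimes\mathcal W_{n+1}.
\end{equation}

\subsection{Results from probability}

The first result is due to Dixon and Anderson.

\begin{theorem}[see {\cite[Section 4.2]{For}}]\label{thm:DA}
Let $h_1>\dots>h_{\ell+1}$, and let $(w_1,\dots,w_{\ell+1})$ have the Dirichlet distribution with all parameters $1/2$. Then the zeros $s_1>\dots>s_\ell$ of $\sum_jw_j/(x-h_j)$ have a density proportional to
\[
\prod_{a<b}(s_a-s_b)\prod_{a,j}|s_a-h_j|^{-1/2}
\]
on the box $\prod_{a=1}^{\ell}(h_{a+1},h_a)$.
\end{theorem}

The second result is the continuous FKG inequality.

\begin{theorem}[see \cite{KR}]\label{thm:FKG}
Let $\mb s$ have a smooth positive density $\rho$ on an open box, with $\partial_a\partial_b\ln\rho\ge0$ for all $a\ne b$. If $\phi\ge0$ is nondecreasing and $\psi\ge0$ is nonincreasing in each coordinate, then $\E[\phi(\mb s)\psi(\mb s)]\le\E\phi(\mb s)\,\E\psi(\mb s)$.
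\end{theorem}

The density in Theorem \ref{thm:DA} satisfies this hypothesis, because $\partial_a\partial_b\ln\rho=(s_a-s_b)^{-2}$.

\begin{theorem}[see {\cite[Section 10 and Appendix A]{HMT}}]\label{thm:gauss}
Let $\mb G\in\R^{k\times\ell}$ be a standard Gaussian matrix with $k\ge2$ and $\ell\ge k+2$. Then $\E(\mb G\mb G^\top)^{-1}=\mb I/(\ell-k-1)$ and, for $t\ge1$,
\[
\mathbb P\left(\|\mb G^\dagger\|_2\ge\frac{e\sqrt\ell}{\ell-k+1}\,t\right)\le t^{-(\ell-k+1)} .
\]
\end{theorem}

\section{Randomized algorithms for the fixed-TT-rank problem}\label{sec:alg}

\begin{problem}
Let $\mu_0=1$ and $1\le\mu_n\le\mu_{n-1}I_n$ for $n=1,\dots,N-1$. Given $\mathcal A$, compute a tensor $\mathcal B$ of TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$ whose error $\|\mathcal A-\mathcal B\|_F$ is small relative to $\epsilon_*$.
\end{problem}

\subsection{Framework of the two algorithms}

We analyze Algorithms 2 and 3 of \cite{CWY} without modification. Put $\ell_n=\mu_n+R$ and $L=\max_n\ell_n$. We assume $R\ge3$ throughout. This follows from the hypothesis $R>\mu_n/\ln\mu_n$ of \cite[Theorems 4.4 and 4.9]{CWY}. Starting from $\mb A_1=\mb A_{([1])}$, the algorithms perform the following steps for $n=1,\dots,N-1$.
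\begin{enumerate}
\item Draw a random matrix $\bOm_n$ with $\ell_n$ columns, independently of the earlier steps.
\item Form $\mb Z_n=(\mb A_n\mb A_n^\top)^q\mb A_n\bOm_n$ with $q\ge0$ (the first algorithm, $m=2q+1$), or $\mb Z_n=(\mb A_n\mb A_n^\top)^q\bOm_n$ with $q\ge1$ (the second algorithm, $m=2q$).
\item Let $\mb Q_n$ consist of $\mu_n$ leading left singular vectors of $\mb Z_n$, and reshape it into the $n$-th core.
\item Reshape $\mb Q_n^\top\mb A_n$ into $\mb A_{n+1}\in\R^{\mu_nI_{n+1}\times I_{n+2}\cdots I_N}$.
\end{enumerate}
The last core is $\mb Q_{N-1}^\top\mb A_{N-1}$, and $\mathcal B$ is the tensor train with these cores. In the {\it Gaussian case}, either algorithm is run with standard Gaussian matrices $\bOm_n$. In the {\it Khatri-Rao case}, the first algorithm is run with $\bOm_n=\bOm_{n,n+1}\odot\dots\odot\bOm_{n,N}$, where the $\bOm_{n,j}\in\R^{I_j\times\ell_n}$ are independent standard Gaussian matrices.

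\subsection{Reduction to diagonal matrices}

Let $\mb D_n=(\mb I-\mb Q_n\mb Q_n^\top)\mb A_n$. All errors made after step $n$ lie in the range of $\mb Q_n$, which is orthogonal to the range of $\mb D_n$. Hence, as in \cite{Ose},
\begin{equation}\label{eq:pyth}
\|\mathcal A-\mathcal B\|_F^2=\sum_{n=1}^{N-1}\|\mb D_n\|_F^2 .
\end{equation}

To study one step, we condition on the earlier steps and drop the index $n$. Let $\mb A=\mb U\bLa^{1/2}\mb V^\top$ be a compact SVD, with $\bLa=\diag(\lambda_1,\dots,\lambda_p)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. The sketch equals $\mb U\mb Z$, where
\begin{equation}\label{eq:diag}
\mb Z=\bLa^{m/2}\mb G,\qquad\mb G=\mb V^\top\bOm\ \ (m\text{ odd}),\qquad\mb G=\mb U^\top\bOm\ \ (m\text{ even}).
\end{equation}
In the Gaussian case, $\mb G$ is a standard Gaussian matrix. In both cases it has full rank almost surely, since its columns are independent and lie in any fixed hyperplane with probability zero. If $p\le\mu$, then $\mb D=\mb 0$. Otherwise $\mb Q\mb Q^\top=\mb U\mb P\mb U^\top$, where $\mb P$ projects onto $\mu$ leading left singular vectors of $\mb Z$, and $\|\mb D\|_F^2=\Tr(\bLa\mb P^\perp)$.

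\section{Theoretical analysis}\label{sec:theory}

\subsection{The case of standard Gaussian matrices}

In the next two lemmas, $\ell=\mu+R$, $p\ge\ell+2$, and $\mb Z=\bTh^{1/2}\mb G$, where $\bTh=\diag(\theta_1,\dots,\theta_p)$ is positive definite and $\mb G\in\R^{p\times\ell}$ is standard Gaussian. Let $s_1>\dots>s_\ell>0$ be the eigenvalues of $\mb H=\mb Z^\top\mb Z$. Let $\mb u_a$ and $\mb v_a$ be the corresponding left and right singular vectors of $\mb Z$. Define
\begin{equation}\label{eq:c}
\mb P=\sum_{a\le\mu}\mb u_a\mb u_a^\top,\quad
\bPi=\sum_{a\le\mu+1}\mb u_a\mb u_a^\top,\quad
f=\frac1R\sum_{a>\mu}s_a,\quad
c=\Big(\frac Rf+\sum_{a\le\mu}\frac1{s_a}\Big)^{-1}.
\end{equation}
Note that $c$ is nondecreasing in each $s_a$. We will bound the loss in each coordinate from below, and the total loss from above, in terms of this one quantity. The lower bound uses Gaussian integration by parts, in the manner of the Stein--Haff identity \cite{Haff}.

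\begin{lemma}\label{lem:stein}
For $i=1,\dots,p$, we have $\E[c\,\bPi_{ii}]\le\theta_i\,\E\mb P^\perp_{ii}$.
\end{lemma}

\begin{proof}
Put $x_a=c/s_a$ for $a\le\mu$ and $x_a=c/f$ for $a>\mu$, and let $\mb K=\sum_ax_a\mb v_a\mb v_a^\top$. Then $\sum_ax_a=1$. Since $f\le s_\mu$, we have $x_a\le1/(R+1)$ for $a\le\mu$.

Let $\mb z^\top$ be the $i$-th row of $\mb Z$, and put $\zeta_a=\mb v_a^\top\mb z=\sqrt{s_a}\,\mb u_a(i)$. We fix the other rows and compute the divergence of $\mb z\mapsto\mb K\mb z$. When $\mb z$ moves in the direction $\mb v_b$, the derivative of $\mb H$ is $\mb v_b\mb z^\top+\mb z\mb v_b^\top$. To first order, $s_b$ is the only eigenvalue that moves, and the derivative $\dot{\mb K}$ satisfies
\[
\mb v_b^\top\dot{\mb K}\mb v_b=2\zeta_b\frac{\partial x_b}{\partial s_b},\qquad
\mb v_b^\top\dot{\mb K}\mb v_a=\zeta_a\frac{x_a-x_b}{s_a-s_b}\quad(a\ne b).
\]
Summing $\mb v_b^\top(\mb K\mb v_b+\dot{\mb K}\mb z)$ over $b$, we obtain
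\[
{\rm div}(\mb K\mb z)=1+\sum_a\mb u_a(i)^2s_ad_a,\qquad
d_a=2\frac{\partial x_a}{\partial s_a}+\sum_{b\ne a}\frac{x_a-x_b}{s_a-s_b}.
\]

Let $a>\mu$. Then $x_a=(R+f\sum_{b\le\mu}1/s_b)^{-1}$ decreases with $s_a$, and all the divided differences are nonpositive. Hence $d_a\le0$.

Let $a\le\mu$. Then $s_a\,\partial x_a/\partial s_a=-x_a(1-x_a)$, and $s_a(x_a-x_b)/(s_a-s_b)=-x_b$ for every other $b\le\mu$. For the remaining terms, the convexity of $s\mapsto1/(s_a-s)$ gives
\[
s_a\sum_{b>\mu}\frac{x_a-x_b}{s_a-s_b}=-\frac cf\sum_{b>\mu}\frac{s_a-f}{s_a-s_b}\le-\frac{Rc}f=-\sum_{b>\mu}x_b .
\]
Therefore $s_ad_a\le-(1+2x_a)(1-x_a)\le-1$, because $x_a\le1/2$.

We have shown that ${\rm div}(\mb K\mb z)\le1-\mb P_{ii}$. Since $s_{\mu+1}\ge f$, we also have $\mb z^\top\mb K\mb z=\sum_ax_as_a\mb u_a(i)^2\ge c\,\bPi_{ii}$. The lemma now follows from the identity
\[
\E[\mb z^\top\mb K\mb z]=\theta_i\,\E\,{\rm div}(\mb K\mb z).
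\]

It remains to justify this integration by parts. The matrices $\mb Z$ with a repeated or zero singular value form an algebraic set of codimension at least two. So $\mb K\mb z$ is smooth along almost every line parallel to a coordinate axis. Moreover, $\|\mb K\mb z\|_2\le\|\mb z\|_2$, and the partial derivatives of $\mb K\mb z$ are bounded by a constant times
\[
1+s_1\Big(\frac1{s_\ell}+\sum_{a<\ell}\frac1{s_a-s_{a+1}}\Big).
\]
The density of $\mb Z$ is at most a constant times an isotropic Gaussian density. Under the latter, the eigenvalues have a density proportional to $\prod_{a<b}(s_a-s_b)\prod_as_a^{(p-\ell-1)/2}e^{-s_a/(2\theta)}$ with $\theta=\max_j\theta_j$. As $p\ge\ell+2$, the displayed bound is integrable. We may thus integrate by parts on lines and apply Fubini's theorem.
\end{proof}

For the upper bound, we append one independent column to $\mb Z$ and condition on the spectrum of the enlarged matrix.

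\begin{lemma}\label{lem:fkg}
Let $T=\Tr(\bTh\mb P^\perp)$. For $0<\alpha\le1$, we have $\E[c^{\alpha-1}T]\le250\,\ell\,\E c^\alpha$.
\end{lemma}

\begin{proof}
Put $J=\lceil R/2\rceil+1$ and $k=J/3$. Since $R\ge3$, we have
\[
J\le R,\qquad R-J+1\ge R/3,\qquad k\ge\max\{1,R/6\}.
\]
Let $\mb z\sim N(\mb 0,\bTh)$ be independent of $\mb Z$. Set $\tau=3f$, $\mb S=\mb Z\mb Z^\top$ and $y=\mb z^\top(\mb S+\tau\mb I)^{-1}\mb z$.

{\it Step 1: bounding $T$ by a moment of $y$.} Let $\bXi=(\mb S+\tau\mb I)^{-1/2}\bTh(\mb S+\tau\mb I)^{-1/2}$. The matrices $\mb S$ and $\mb P^\perp$ commute, and $\Tr(\mb S\mb P^\perp)=Rf\le2k\tau$. Hence
\[
T=\Tr\big(\bXi(\mb S+\tau\mb I)\mb P^\perp\big)\le\tau\Tr\bXi+2k\tau\|\bXi\|_2 .
\]
Given $\mb Z$, the variable $y$ is distributed as $\mb g^\top\bXi\mb g$ with $\mb g$ standard Gaussian. So $\E[y^k\mid\mb Z]^{1/k}\ge\Tr\bXi$. For a standard normal $g$, Stirling's lower bound gives $\E|g|^{2k}=2^k\Gamma(k+\frac12)/\sqrt\pi\ge(2k/e)^k$. So we also have $\E[y^k\mid\mb Z]^{1/k}\ge(2k/e)\|\bXi\|_2$. It follows that
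\begin{equation}\label{eq:step1}
T\le(1+e)\,\E[(\tau y)^k\mid\mb Z]^{1/k}.
\end{equation}

{\it Step 2: bounding $\tau y/c$ by a monotone function.} Let $\mb H'$ be the Gram matrix of the $\ell+1$ columns of $[\mb Z,\mb z]$. List its eigenvalues in {\it increasing} order as $\mb h=(h_1,\dots,h_{\ell+1})$, and define
\[
Y=\sup_{t\ge h_J}\ \Tr\big((\mb H'+t\mb I)^{-1}\big)\,\frac{\det(\mb H'+t\mb I)}{\det(\mb H+t\mb I)} .
\]
For fixed $\mb h$, this is a nonincreasing function of each $s_a$.

By interlacing, $h_J$ is at most the $J$-th smallest eigenvalue of $\mb H$. The latter is at most $Rf/(R-J+1)\le\tau$. So $t=\tau$ is admissible in the supremum. By the Schur complement formula, the ratio of determinants at $t=\tau$ equals $\tau(1+y)$. Interlacing and convexity give
\[
\Tr\big((\mb H'+\tau\mb I)^{-1}\big)\ge\sum_{a=1}^\ell\frac1{s_a+3f}\ge\sum_{a\le\mu}\frac1{4s_a}+\frac R{4f}=\frac1{4c}.
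\]
Thus $\tau y\le4cY$, and \eqref{eq:step1} yields
\begin{equation}\label{eq:step2}
T/c\le4(1+e)\,\E[Y^k\mid\mb Z]^{1/k}.
\end{equation}

{\it Step 3: the moment of $Y$ given $\mb h$.} The law of $\mb H'$ is orthogonally invariant. Let $w_j$ be the squared last coordinate of its unit eigenvector for $h_j$. Given $\mb h$, the vector $(w_j)$ is Dirichlet with all parameters $1/2$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
\frac{\det(\mb H+t\mb I)}{\det(\mb H'+t\mb I)}=\sum_j\frac{w_j}{h_j+t}.
\end{equation}
Put $V_j=w_1+\dots+w_j$ and $\omega=\min_{j\ge J}V_j/j$. For $t\ge h_J$, let $r_j=t/(h_j+t)$ and $r_{\ell+2}=0$. These numbers decrease, with $r_1\le1$ and $r_J\ge1/2$. Summation by parts gives
\[
\sum_jr_jw_j\ge\sum_j\min\{r_j,r_J\}w_j=\sum_{j\ge J}(r_j-r_{j+1})V_j\ge\omega\sum_j\min\{r_j,r_J\}\ge\frac\omega2\sum_jr_j .
\]
By \eqref{eq:cramer}, $Y$ is the supremum of $\sum_jr_j/\sum_jr_jw_j$. Hence $Y\le2/\omega$.

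The $w_j$ are exchangeable, so $V_j/j$ is a martingale as $j$ runs from $\ell+1$ down to $J$. For $\nu>1$, we apply Doob's $L^\nu$ inequality to the submartingale $(V_j/j)^{-k/\nu}$. Letting $\nu\to\infty$, we get $\E\omega^{-k}\le e\,\E(V_J/J)^{-k}$. The variable $V_J$ has the Beta distribution with parameters $J/2$ and $(\ell+1-J)/2$. By the log-convexity of $\Gamma$, we have $x^k\le\Gamma(x+k)/\Gamma(x)\le(x+k-1)^k$ for $x>0$ and $k\ge1$. Therefore
\[
\E V_J^{-k}=\frac{\Gamma(\frac J2-k)}{\Gamma(\frac J2)}\cdot\frac{\Gamma(\frac{\ell+1}2)}{\Gamma(\frac{\ell+1}2-k)}\le\Big(\frac{\ell-1}{J-2k}\Big)^k\le\Big(\frac{3\ell}J\Big)^k .
\]
We conclude that $\E[Y^k\mid\mb h]\le e(6\ell)^k\le(6e\ell)^k$.

{\it Step 4: separating $c$ from $Y$.} By \eqref{eq:cramer}, the conditional law of $(s_a)$ given $\mb h$ is that of Theorem \ref{thm:DA}. Since $c^\alpha$ is nondecreasing and $Y^k$ is nonincreasing, Theorem \ref{thm:FKG} and Step 3 give $\E[c^\alpha Y^k]\le(6e\ell)^k\,\E c^\alpha$. By \eqref{eq:step2} and H\"older's inequality,
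\[
\E[c^{\alpha-1}T]\le4(1+e)(\E c^\alpha)^{1-1/k}\,\E[c^\alpha Y^k]^{1/k}\le24e(1+e)\,\ell\,\E c^\alpha .
\]
Finally, $24e(1+e)<250$.
\end{proof}

We now combine the two lemmas. The result says that one step cannot discard much from a $\mu$-dimensional right subspace unless, on average, it also discards something from the orthogonal complement.

\begin{lemma}\label{lem:step}
Apply one Gaussian step with parameters $\mu$, $\ell=\mu+R$ and $m$ to a fixed matrix $\mb A$, and let $\mb D=(\mb I-\mb Q\mb Q^\top)\mb A$. For every fixed orthogonal projector $\mb W$ of rank at most $\mu$,
\[
\E\|\mb D\mb W\|_F^2\le(250\ell)^{1/m}\big(\|\mb A\mb W^\perp\|_F^2\big)^{1-1/m}\big(\E\|\mb D\mb W^\perp\|_F^2\big)^{1/m}.
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:diag} and may assume $p>\mu$. Put $w_i=\|\mb W\mb V(:,i)\|_2^2\in[0,1]$, so that $\sum_iw_i\le\mu$. The law of $\mb Z$ is invariant under sign changes of its rows. Hence $\E\mb P^\perp$ is diagonal, with entries $\pi_i$, say. The claim then reads
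\begin{equation}\label{eq:scalar}
\sum_iw_i\lambda_i\pi_i\le(250\ell)^{1/m}\Big(\sum_i(1-w_i)\lambda_i\Big)^{1-1/m}\Big(\sum_i(1-w_i)\lambda_i\pi_i\Big)^{1/m}.
\end{equation}
It suffices to prove \eqref{eq:scalar} for $p\ge\ell+2$. Indeed, we can append coordinates with $w_i=0$ and $\lambda_i=\varepsilon$, and let $\varepsilon\to0$. The projector $\mb P$ converges almost surely, because $\sigma_\mu(\mb Z)>\sigma_{\mu+1}(\mb Z)$.

Take $\theta_i=\lambda_i^m$ in \eqref{eq:c}, and put $M=\sum_i(1-w_i)\bPi_{ii}$. Since $\Tr\bPi=\mu+1$ and $\Tr\mb P=\mu$, we have
\[
M\ge1,\qquad\sum_iw_i\mb P^\perp_{ii}\le\mu-\sum_iw_i\mb P_{ii}=\sum_i(1-w_i)\mb P_{ii}\le M .
\]
H\"older's inequality for sums gives
\[
\sum_iw_i\lambda_i\mb P_{ii}^\perp\le M^{1-1/m}T^{1/m}=(c^{1/m}M)^{1-1/m}(c^{1/m-1}T)^{1/m}.
\]
We take expectations and use H\"older's inequality, Lemma \ref{lem:fkg} with $\alpha=1/m$, and $M\ge1$. This yields
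\[
\sum_iw_i\lambda_i\pi_i\le(250\ell)^{1/m}\,\E[c^{1/m}M].
\]
Since $0\le\bPi_{ii}\le1$, Jensen's inequality and Lemma \ref{lem:stein} give
\[
\E[c^{1/m}\bPi_{ii}]\le\big(\E[c\,\bPi_{ii}]\big)^{1/m}\le(\lambda_i^m\pi_i)^{1/m}=\lambda_i^{1-1/m}(\lambda_i\pi_i)^{1/m}.
\]
Summing with the weights $1-w_i$ and applying H\"older's inequality once more proves \eqref{eq:scalar}.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal A\in\R^{I_1\times\dots\times I_N}$, $R\ge3$ and $L=\max_n\mu_n+R$. Let $\mathcal B$ be computed with standard Gaussian matrices by the first algorithm ($m=2q+1$, $q\ge0$) or the second algorithm ($m=2q$, $q\ge1$). Then
\[
\E\|\mathcal A-\mathcal B\|_F^2\le\left(1+(250L)^{1/m}(N-1)^{1-1/m}\right)\epsilon_*^2 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal X$ attain $\epsilon_*$, and let $\mb W_n$ be the orthogonal projector onto the row space of $\mb X_{([n])}$. It is deterministic and has rank at most $\mu_n$. Put
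\[
a_n=\|\mb A_n\mb W_n^\perp\|_F^2,\qquad b_n=\|\mb D_n\mb W_n^\perp\|_F^2 .
\]
Since $\mb X_{([1])}\mb W_1^\perp=\mb 0$, we have $a_1\le\epsilon_*^2$. The number $a_n-b_n=\|\mb Q_n^\top\mb A_n\mb W_n^\perp\|_F^2\ge0$ is the sum of the squared distances from the rows of $\mb Q_n^\top\mb A_n$ to $\mathcal W_n$. The number $a_{n+1}$ is the sum of the squared distances from the same rows to $\R^{I_{n+1}}\otimes\mathcal W_{n+1}$. By \eqref{eq:nest}, $a_{n+1}\le a_n-b_n$. Hence, for every outcome,
\[
a_n\le\epsilon_*^2,\qquad\sum_{n=1}^{N-1}b_n\le\epsilon_*^2 .
\]
We apply Lemma \ref{lem:step} conditionally on the first $n-1$ steps, and then Jensen's inequality, to get
\[
\E\|\mb D_n\mb W_n\|_F^2\le(250L)^{1/m}(\epsilon_*^2)^{1-1/m}(\E b_n)^{1/m}.
\]
By concavity, $\sum_n(\E b_n)^{1/m}\le(N-1)^{1-1/m}(\epsilon_*^2)^{1/m}$. Since $\|\mb D_n\|_F^2=b_n+\|\mb D_n\mb W_n\|_F^2$, the theorem follows from \eqref{eq:pyth}.
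\end{proof}

\begin{remark}
The squared error of a run equals $\|\mathcal A\|_F^2$ minus the squared norm of its last core, so runs are easy to compare. By Markov's inequality, the best of $\lceil\log_2(1/\delta)\rceil$ independent runs has squared error at most twice the bound in Theorem \ref{thm:main}, with probability at least $1-\delta$.
\end{remark}

\subsection{A matching lower bound for standard Gaussian matrices}

Our example contains a rank-one perturbation that keeps one unit of rank occupied during the whole sweep, so that a small part of the signal is discarded at every step. A similar mechanism defeats the incremental SVD on data streams \cite{GDP}. Tight examples for deterministic Tucker algorithms are given in \cite{FG}. We first compute the rate at which a randomized step erodes the perturbation.

\begin{lemma}\label{lem:erode}
Let $\mu\ge2$, $\ell=\mu+R$, and let $\mb G\in\R^{(\mu+1)\times\ell}$ be standard Gaussian. For $\bTh=\diag(\theta_1,\theta_2,1,\dots,1)$ with $\theta_1,\theta_2>0$, let $\mb u$ denote any unit left singular vector of $\bTh^{1/2}\mb G$ for its smallest singular value. Define
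\[
\chi(\mb G)=\frac{\|\mb G\|_F^2}{\sigma_{\mu+1}(\mb G)^2},\qquad\xi_K(\mb G)=\sup_{\theta_1,\theta_2\ge K}\theta_2u_2^2 .
\]
Then $\mb u^\top\bTh\mb u\le\chi(\mb G)$, $\E\chi(\mb G)<\infty$, and $\E\xi_K(\mb G)\to1/(\ell-3)$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Put $\mb w=\bTh^{1/2}\mb u$. The smallest squared singular value is $\|\mb G^\top\mb w\|_2^2$, and it is at most the squared norm of the third row of $\mb G$. Hence $\|\mb w\|_2^2\le\chi$. The variable $\chi$ is scale invariant and therefore independent of $\|\mb G\|_F$. So $\E\chi\cdot\E\|\mb G\|_F^{-2}=\E\sigma_{\mu+1}(\mb G)^{-2}$, which is finite by Theorem \ref{thm:gauss} since $R\ge3$.

Split $\mb G$ into its first two rows $\mb G_1$ and the rest $\mb G_2$, and split $\mb w=(\mb w_1,\mb w_2)$ accordingly. The vector $\mb w$ minimizes $\|\mb G^\top\mb x\|_2^2/(\mb x^\top\bTh^{-1}\mb x)$, and $\mb x^\top\bTh^{-1}\mb x\ge\|\mb x_2\|_2^2$. Thus
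\[
\|\mb G^\top\mb w\|_2^2\le\min\{\|\mb G^\top\mb x\|_2^2:\|\mb x_2\|_2=1\}.
\]
As $\theta_1,\theta_2\to\infty$, the vector $\mb w$ stays bounded and $\|\mb w_2\|_2\to1$. So each of its limit points attains this minimum. The minimizer $\mb x$ is almost surely unique up to sign. Its part $\mb x_2$ is an eigenvector of $\mb G_2(\mb I-\mb G_1^\dagger\mb G_1)\mb G_2^\top$ for the smallest eigenvalue, and
\[
\mb x_1=-(\mb G_1\mb G_1^\top)^{-1}\mb G_1\mb G_2^\top\mb x_2 .
\]
Given $\mb G_1$, the matrices $\mb G_2\mb G_1^\top$ and $\mb G_2(\mb I-\mb G_1^\dagger\mb G_1)$ are independent. Hence $\mb x_1$ is conditionally centered Gaussian with covariance $(\mb G_1\mb G_1^\top)^{-1}$. By Theorem \ref{thm:gauss}, each of its two entries has second moment $1/(\ell-3)$. Dominated convergence completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\mu\ge2$, $R\ge3$ and $m\ge1$. Let $\ell=\mu+R$ and $0<\beta<((\ell-3)/m)^{1/m}$, and fix any $I\ge\mu^2+1$. For every large $N$, there is a tensor $\mathcal A\in\R^{I\times\dots\times I}$ of order $N$ such that, for the target TT-rank $\{\mu,\dots,\mu\}$, we have $\epsilon_*>0$ and the output in the Gaussian case satisfies
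\[
\mathbb P\left(\|\mathcal A-\mathcal B\|_F^2\ge\beta(N-1)^{1-1/m}\epsilon_*^2\right)\to1\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Choose $\beta'$ with $\beta<\beta'<((\ell-3)/m)^{1/m}$. Put $d=N-1$, $x=\beta'd^{-1/m}$, $\varepsilon=d^{-2}$ and $\nu=1/\varepsilon-(\mu-1)$. We take $d$ large enough that $\nu\ge1$.

{\it The tensor.} Consider the unit vector
\[
\mb b=\sqrt\varepsilon\,\Big(\sqrt\nu\,\mb e_1\otimes\mb e_1+\sum_{a=2}^\mu\mb e_a\otimes\mb e_a\Big)\in\R^\mu\otimes\R^\mu .
\]
Let $\mathcal X=\sqrt{x/\varepsilon}\,\mb b^{\otimes d}$, where the two factors of the $n$-th copy of $\mb b$ belong to the modes $n$ and $n+1$. Each mode then carries $\R^\mu$ or $\R^\mu\otimes\R^\mu$. We embed this space isometrically in $\R^I$, orthogonally to a unit vector $\mb e_*$, and set
\[
\mathcal A=\mathcal X+\mb e_*^{\otimes N}.
\]
All unfoldings of $\mathcal X$ have rank $\mu$, and those of $\mathcal A$ have rank $\mu+1$. Hence $0<\epsilon_*\le1$.

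{\it One step.} The matrix $\mb A_n$ arises by contracting the first $n-1$ modes of $\mathcal A$ with the computed cores. This does not touch the copies $n,\dots,d$ of $\mb b$. So $\mathcal X$ becomes $\mb y_n\otimes\mb b^{\otimes(d-n+1)}$, where all indices of $\mb y_n$ are row indices of $\mb A_n$. The perturbation becomes $\mb y_n'\otimes\mb e_*^{\otimes(N-n+1)}$. Because of the modes $n$ and $n+1$, these two parts of $\mb A_n$ have orthogonal column spaces and orthogonal row spaces. With $x_n=\varepsilon\|\mb y_n\|_2^2$ and $a_n=\|\mb y_n'\|_2^2$, the squared singular values of $\mb A_n$ are
\[
\nu x_n,\quad a_n,\quad x_n\ (\mu-1\text{ times}),
\]
together with zeros. We have $x_1=x$ and $a_1=1$.

We use this ordering in \eqref{eq:diag}. The resulting matrices $\mb G_n$ are independent standard Gaussian matrices. Step $n$ discards exactly the direction $\mb u$ of Lemma \ref{lem:erode}, with $\theta_1=\nu^m$ and $\theta_2=(a_n/x_n)^m$. Therefore
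\[
a_{n+1}=a_n(1-u_2^2),\qquad x_{n+1}=x_n-\varepsilon x_n\big(\nu u_1^2+1-u_1^2-u_2^2\big).
\]
Both sequences are nonincreasing and almost surely positive. By Lemma \ref{lem:erode} and Bernoulli's inequality,
\begin{equation}\label{eq:rec}
\begin{split}
x_{n+1}&\ge x_n-\varepsilon x\,(1+\chi(\mb G_n)),\\
a_{n+1}^m&\ge a_n^m-mx^m\xi_K(\mb G_n)\qquad\text{if }\theta_1,\theta_2\ge K .
\end{split}
\end{equation}

{\it The whole sweep.} By Lemma \ref{lem:erode}, we can choose $K\ge1$ and $\eta>0$ such that $m(\beta')^m\,\E\xi_K<1-\eta$. By the law of large numbers, with probability tending to one,
\[
mx^m\sum_{n=1}^d\xi_K(\mb G_n)\le1-\eta,\qquad\varepsilon\sum_{n=1}^d(1+\chi(\mb G_n))\le1-\frac\beta{\beta'} .
\]
For large $d$, we also have $\nu^m\ge K$ and $\eta/x^m\ge K$. On this event, induction with \eqref{eq:rec} shows that $a_n^m\ge\eta$, $\theta_2\ge K$ and $x_n\ge x\beta/\beta'$ at every step. In particular, $x_n$ is the smallest nonzero squared singular value of $\mb A_n$, so $\|\mb D_n\|_F^2\ge x_n$. By \eqref{eq:pyth},
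\[
\|\mathcal A-\mathcal B\|_F^2\ge dx\beta/\beta'=\beta d^{1-1/m}\ge\beta d^{1-1/m}\epsilon_*^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ttsvd}
Apply TT-SVD with the ranks $\{\mu,\dots,\mu\}$ to the same construction, now with any fixed $x<1$. It keeps $a_n=1$ and loses $x_n=x(1-\varepsilon)^{n-1}$ at step $n$. Its squared error is thus at least $x(N-2)\epsilon_*^2$. So the linear growth for TT-SVD occurs at every fixed rank $\mu\ge2$.
\end{remark}

\subsection{The case of Khatri-Rao products, and bounds with high probability}

The next lemma holds for any test matrix. Taking an $m$-th root by Jensen's inequality is the device used for the spectral norm in \cite[Proposition 8.6]{HMT}.

\begin{lemma}\label{lem:det}
In \eqref{eq:diag}, let $p>\mu$ and let $\mb g_i^\top$ be the rows of $\mb G$. Suppose that the matrix $\mb G_1$ of the first $\mu$ rows has rank $\mu$. Put $\Delta^2=\sum_{i>\mu}\lambda_i$ and $F=\Delta^{-2}\sum_{i>\mu}\lambda_i\|\mb g_i\|_2^2$. Then
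\[
\|\mb D\|_F^2\le\left(1+4\big(\|\mb G_1^\dagger\|_2^2\,F\big)^{1/m}\right)\Delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi(\mb M)=\sum_j\sigma_j(\mb M)^{2/m}$. Then $\phi(\mb M+\mb M')\le2\phi(\mb M)+2\phi(\mb M')$. This is clear for $m=1$, and for $m\ge2$ the function $\phi$ is subadditive by Rotfel'd's inequality \cite[Section IV.2]{Bha}.

Let $\mb E$ consist of the first $\mu$ columns of $\bLa^{m/2}$, and write $\mb Z=\mb E\mb G_1+\mb Z_2$. By Weyl's inequality, $\sigma_j(\mb P^\perp\mb Z)=\sigma_{\mu+j}(\mb Z)\le\sigma_j(\mb Z_2)$. Since $\mb P^\perp\mb E=(\mb P^\perp\mb Z-\mb P^\perp\mb Z_2)\mb G_1^\dagger$, we get
\[
\phi(\mb P^\perp\mb E)\le4\|\mb G_1^\dagger\|_2^{2/m}\phi(\mb Z_2).
\]
For a positive semidefinite $\mb M$ and a unit vector $\mb y$, Jensen's inequality gives $\mb y^\top\mb M^{1/m}\mb y\le(\mb y^\top\mb M\mb y)^{1/m}$. We apply this to $\mb Z_2\mb Z_2^\top$ in the standard basis. We also apply it to $\mb E\mb E^\top$, in an eigenbasis of its compression to the range of $\mb P^\perp$. The two results are
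\[
\phi(\mb Z_2)\le\sum_{i>\mu}\lambda_i\|\mb g_i\|_2^{2/m}\le\Delta^2F^{1/m},\qquad\sum_{i\le\mu}\lambda_i\mb P^\perp_{ii}\le\phi(\mb P^\perp\mb E).
\]
The indices $i>\mu$ contribute at most $\Delta^2$ to $\|\mb D\|_F^2=\Tr(\bLa\mb P^\perp)$.
\end{proof}

Let $\kappa=\gamma+\ln2$. For a standard normal $g$, we have $\E\ln g^2=-\kappa$.

\begin{lemma}\label{lem:ball}
Let $X=\langle\mb x,\mb g_1\otimes\dots\otimes\mb g_d\rangle$, where $\mb x$ is a unit vector and the $\mb g_j$ are independent standard Gaussian vectors. For $u>0$,
\[
\mathbb P\left(X^{-2}>\exp(\kappa d+6\sqrt{du}+4u)\right)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
For $0\le s\le1/4$, put $M(s)=\E|g|^{-2s}=2^{-s}\Gamma(\frac12-s)/\sqrt\pi$. Given $\mb g_1,\dots,\mb g_{d-1}$, the variable $X$ is centered normal. Its variance is a convex combination of squares of forms of the same type with $d-1$ factors. The convexity of $t\mapsto t^{-s}$ and induction give $\E|X|^{-2s}\le M(s)^d$.

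We have $(\ln M)'(0)=\kappa$ and $(\ln M)''(s)=\sum_{j\ge0}(j+\frac12-s)^{-2}<18$. So $\ln M(s)\le\kappa s+9s^2$. By Markov's inequality, $X^{-2}$ exceeds $\exp(\kappa d+9ds+u/s)$ with probability at most $e^{-u}$. It remains to take $s=\min\{1/4,\sqrt{u/(9d)}\}$.
\end{proof}

\begin{theorem}\label{thm:local}
The following bounds hold for every tensor $\mathcal A$ and every admissible $q$.
\begin{enumerate}
\item[{\rm(a)}] In the Gaussian case with all $\mu_n\ge2$, with probability at least $1-2(N-1)e^{-R}$,
\[
\|\mathcal A-\mathcal B\|_F^2\le\sum_{n=1}^{N-1}\left(1+4\Big(\frac{19\ell_n}R\Big)^{2/m}\right)\Delta_n^2 .
\]
\item[{\rm(b)}] In the Khatri-Rao case, let $0<\delta<1$ and $u=\ln(2LN/\delta)$. With probability at least $1-\delta$,
\[
\|\mathcal A-\mathcal B\|_F^2\le\sum_{n=1}^{N-1}\left(1+4\exp\frac{\kappa(N-n)+6\sqrt{(N-n)u}+6u}{2q+1}\right)\Delta_n^2 .
\]
\end{enumerate}
\end{theorem}

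\begin{proof}
The matrix $\mb A_n$ is $\mb A_{([n])}$ multiplied on the left by a matrix with orthonormal rows. Hence the quantity $\Delta$ of Lemma \ref{lem:det} at step $n$ is at most $\Delta_n$. By \eqref{eq:pyth} and a union bound, it suffices to estimate $\|\mb G_1^\dagger\|_2^2F$ at one step, conditionally on the earlier steps.

(a) By Theorem \ref{thm:gauss} with $t=e$, we have $\|\mb G_1^\dagger\|_2^2\le e^4\ell/R^2$ except with probability $e^{-R}$. The variable $F$ is a convex combination of chi-squared variables with $\ell$ degrees of freedom. So $\E e^{F/4}\le2^{\ell/2}$, and $\mathbb P(F>6\ell)\le e^{-\ell}\le e^{-R}$. Finally, $6e^4<19^2$.

(b) The columns of $\bOm$ are isotropic, so $\E F=\ell$ and $\mathbb P(F>e^u)\le\delta/(2N)$. Let $\mb C$ consist of the first $\mu$ columns of $\mb G_1$. Let $X_j$ be the distance from the $j$-th column of $\mb C$ to the span of the others. Then
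\[
\|\mb G_1^\dagger\|_2^2\le\|\mb C^{-1}\|_F^2=\sum_{j=1}^\mu X_j^{-2}.
\]
Given the other columns, $X_j$ is the absolute inner product of a fixed unit vector with the $j$-th column of $\bOm$. We apply Lemma \ref{lem:ball} with $d=N-n$ and use $\mu\le e^u$. This gives $\|\mb G_1^\dagger\|_2^2\le\exp(\kappa d+6\sqrt{du}+5u)$ except with probability $\mu e^{-u}\le\delta/(2N)$.
\end{proof}

The exponent in part (b) cannot be lowered. The example uses the exponentially small overlap between a fixed product vector and a random one, known as overwhelming orthogonality \cite[Section 5.2]{CEMT}.

\begin{theorem}\label{thm:krlower}
Fix $\mu\ge1$, $R$ and $0<\kappa'<\kappa$, and let $q$ depend arbitrarily on $N$. There are tensors of order $N$ such that, for the target TT-rank $\{\mu,\dots,\mu\}$, we have $\epsilon_*>0$ and the output in the Khatri-Rao case satisfies
\[
\mathbb P\left(\|\mathcal A-\mathcal B\|_F^2\ge\tfrac12e^{\kappa'(N-1)/(2q+1)}\epsilon_*^2\right)\to1\qquad(N\to\infty).
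\]
\end{theorem}

\begin{proof}
Put $d=N-1$, $m=2q+1$ and $\sigma=e^{-\kappa'd/(2m)}$. Let $S_1,\dots,S_\mu$ be disjoint sets, each consisting of $J$ integers larger than $\mu$. Define
\[
\mathcal A=\sum_{a=1}^\mu\mb e_a\otimes\mb e_a^{\otimes d}+\frac\sigma{\sqrt J}\sum_{a=1}^\mu\sum_{i\in S_a}\mb e_{\mu+a}\otimes\mb e_i^{\otimes d}.
\]
Then $0<\epsilon_*^2\le\mu\sigma^2$. The $2\mu$ nonzero rows of $\mb A_{([1])}$ are orthogonal. So the nonzero rows of the first sketch form two $\mu\times\ell$ blocks $\mb G_1$ and $\sigma^m\mb G_2$, where $\mb G_1$ and $\mb G_2$ do not depend on $m$.

Each entry of $\mb G_1$ is a product of $d$ independent standard normal variables. Since $\kappa'<\kappa$, the law of large numbers for their logarithms gives $\sigma^{-m}\mb G_1\to\mb 0$ in probability. The entries of $\mb G_2$ are independent normalized sums of $J$ such products. By the central limit theorem, we can choose $J=J(d)$ so that $\mb G_2$ converges in law to a standard Gaussian matrix, which has rank $\mu$ almost surely. Hence $\mb P$ converges in probability to the projector onto the second block. The first step alone therefore has squared error at least $\mu/2$, with probability tending to one.
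\end{proof}

For fixed $\mu$, $R$ and $\delta$, a number of power iterations proportional to $N$ is thus both sufficient and necessary for a Khatri-Rao bound of the form $C\sum_n\Delta_n^2$ with $C$ independent of $N$ to follow from bounds $\|\mb D_n\|_F^2\le C\Delta_n^2$ on the individual steps. Necessity holds because $\Delta_1^2=\mu\sigma^2$ in the example above.

\subsection{Comparison with the existing bounds}

Fix a common rank $\mu\ge2$ and let $L=\mu+R$. In the Gaussian case, let $\rho_N$ be the supremum of $\E\|\mathcal A-\mathcal B\|_F^2/\epsilon_*^2$ over all tensors of order $N$ with $\epsilon_*>0$. Since $m^{-1/m}>0.69$, Theorems \ref{thm:main} and \ref{thm:lower} give
\[
0.69\,(L-3)^{1/m}\le\liminf_{N\to\infty}\frac{\rho_N}{N^{1-1/m}}\le\limsup_{N\to\infty}\frac{\rho_N}{N^{1-1/m}}\le(251L)^{1/m}.
\]
The two ends differ by at most an absolute constant factor. Table \ref{tab} places this next to the earlier results.

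\begin{table}[htb]
\centering\small
\begin{tabular}{lccl}
\toprule
Method & Output rank & SVD of $\mb A_n$ & Factor in front of $\epsilon_*^2$\\
\midrule
TT-SVD \cite{Ose} & $\mu$ & yes & $N-1$\\
Shrinking sweep \cite{CC} & $\mu$ & yes & $\mu+1$\\
Huber {\it et al.} \cite{HSW} & $\mu+R$ & no & at least $N-1$\\
First algorithm, $q=0$ \cite{CWY} & $\mu$ & no & at least of order $I_2\cdots I_N/L$\\
\midrule
First algorithm, $q=0$ & $\mu$ & no & $1+250L$\\
Second algorithm, $q=1$ & $\mu$ & no & $1+16\,L^{1/2}(N-1)^{1/2}$\\
First algorithm, $q=1$ & $\mu$ & no & $1+6.3\,L^{1/3}(N-1)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Proved factors for the squared error. The last three rows follow from Theorem \ref{thm:main} and hold in expectation. The bounds of \cite{HSW,CWY} hold with high probability.}\label{tab}
\end{table}

At fixed $\mu$, $R$ and $q$, the worst case of each Gaussian algorithm is smaller than that of TT-SVD by a factor of order $N^{1/m}$ (Remark \ref{rem:ttsvd}). Our constant for $q=0$ is larger than the constant $\mu+1$ of \cite{CC}. However, for $R=O(\mu)$ it has the same order, and it is obtained with two products of $\mb A_n$ with thin matrices in place of an SVD of $\mb A_n$.

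For a direct comparison with \eqref{eq:old}, take $q=0$ and the hypothesis $R>\mu_n/\ln\mu_n$ of \cite{CWY}. Theorem \ref{thm:local}(a) then replaces the coefficient of $\Delta_n$, which has the order $\sqrt{I_{n+1}\cdots I_N/(\mu_n+R)}$, by $O(\ln\mu_n)$.

Finally, the bound in Theorem \ref{thm:main} decreases with $m$ when $N-1<250L$ and increases with $m$ when $N-1>250L$. So the harm done by power iterations at high order does not conflict with their benefit in the experiments of \cite{CWY}, where $N\le5$.

\section{Conclusions}\label{sec:con}

We bounded the errors of the randomized TT algorithms of Che, Wei and Yan for every number of power iterations, which answers the question left open in \cite{CWY}. With Gaussian matrices, the worst-case ratio of squared errors for large $N$ is $L^{1/m}N^{1-1/m}$ up to an absolute constant. With Khatri-Rao products and fixed $\mu$, $R$, $m$ and failure probability, it is $(2e^\gamma)^{N/m+o(N)}$. We did not optimize the constant $250$, and the lower bounds are asymptotic in $N$. The best constant, the case $R\le2$, and the reuse of Khatri-Rao factors across the steps are not treated here.

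{\small
\begin{thebibliography}{99}

\bibitem{Bha} {\sc R.~Bhatia}, {\em Matrix Analysis}, Springer, 1997.

\bibitem{CEMT} {\sc C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp}, {\em Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189, (2025).

\bibitem{CDF} {\sc P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa Justiniano}, {\em Linear-scaling tensor train sketching}, arXiv:2603.11009, (2026).

\bibitem{CC} {\sc C.~Cedillo Vayson de Pradenne and J.~Cotler}, {\em Proper agnostic learning of matrix product states and tree tensor networks}, arXiv:2609.30148, (2026).

\bibitem{CWY} {\sc M.~Che, Y.~Wei, and H.~Yan}, {\em Randomized algorithms for computing the tensor train approximation and their applications}, arXiv:2405.07147, (2024).

\bibitem{FG} {\sc M.~Fahrbach and M.~Ghadiri}, {\em A tight lower bound for the approximation guarantee of higher-order singular value decomposition}, arXiv:2508.06693, (2025).

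\bibitem{For} {\sc P.~J. Forrester}, {\em Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{GDP} {\sc M.~Ghashami, A.~Desai, and J.~M. Phillips}, {\em Improved practical matrix sketching with guarantees}, in European Symposium on Algorithms, Springer, 2014.

\bibitem{GLPW} {\sc M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff}, {\em Frequent Directions: simple and deterministic matrix sketching}, SIAM Journal on Computing, 45 (2016), pp.~1762--1792.

\bibitem{Haff} {\sc L.~R. Haff}, {\em An identity for the Wishart distribution with applications}, Journal of Multivariate Analysis, 9 (1979), pp.~531--544.

\bibitem{HMT} {\sc N.~Halko, P.~G. Martinsson, and J.~A. Tropp}, {\em Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Review, 53 (2011), pp.~217--288.

\bibitem{HSW} {\sc B.~Huber, R.~Schneider, and S.~Wolf}, {\em A randomized tensor train singular value decomposition}, in Compressed Sensing and its Applications, Springer, 2017, pp.~261--290.

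\bibitem{KR} {\sc S.~Karlin and Y.~Rinott}, {\em Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions}, Journal of Multivariate Analysis, 10 (1980), pp.~467--498.

\bibitem{Ose} {\sc I.~V. Oseledets}, {\em Tensor-train decomposition}, SIAM Journal on Scientific Computing, 33 (2011), pp.~2295--2317.

\bibitem{RW} {\sc M.~Rei{\ss} and M.~Wahl}, {\em Non-asymptotic upper bounds for the reconstruction error of PCA}, arXiv:1609.03779, (2016).

\bibitem{SVB} {\sc A.~K. Saibaba, B.~D. Verma, and G.~Ballard}, {\em Improved analysis of Khatri-Rao random projections and applications}, arXiv:2507.23207, (2025).

\bibitem{YFC} {\sc G.~Yu, J.~Feng, Z.~Chen, X.~Cai, and L.~Qi}, {\em A randomized block Krylov method for tensor train approximation}, arXiv:2308.01480, (2023).

\bibitem{YPJ} {\sc G.~Yu, Y.~Pan, A.~Jian, and X.~Cai}, {\em A two-sided sketching algorithm for low-rank tensor train approximation}, arXiv:2606.11603, (2026).

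\end{thebibliography}
}
\end{document}
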